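\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{W_2}
\newcommand{\law}{\mathrm{law}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\rate}{\mathcal{R}}
\newcommand{\xsk}{x_{\mathrm{skew}}}

\title{Skew Sampling: The Optimal One-Evaluation Rollout Step\\ for Flow-Based GRPO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning for flow models needs stochastic transitions that have a tractable likelihood and stay close to the marginals of the sampling ODE. \citet{guo2026} showed that an Euler--Maruyama step and their two-evaluation Langevin-corrected step both have Wasserstein error of order $h^2$ at step size $h$, and that the latter has the smaller constant under a condition on the data. We introduce \textbf{skew sampling}, in which a single velocity evaluation chooses the sign of a symmetric noise vector. Its likelihood ratio has a closed form. With the same Gaussian noise vector as Euler--Maruyama, it attains error $O(h^k)$ for any prescribed $k$ and every data distribution. With a non-Gaussian noise vector of the same covariance, the worst-case error is
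\[
\exp\Big(-\Theta\Big(\frac{\log\log(1/h)}{h\,\log^2(1/h)}\Big)\Big).
\]
We prove that no transition which evaluates the velocity once, at the current state, can improve this exponent by more than a constant factor in any fixed dimension. The upper bounds are non-asymptotic, also hold in total variation, and need no smoothness, moment or comparison condition.
\end{abstract}

\section{Introduction}

Flow models generate samples by integrating a learned ordinary differential equation (ODE) \citep{liu2022,lipman2022}. Fine-tuning them with Group Relative Policy Optimization (GRPO) requires a random transition at each step, together with its likelihood. The usual choice is an Euler--Maruyama step of a stochastic differential equation (SDE) with the same marginals as the ODE \citep{liu2025,xue2025}. Discretization moves these rollouts away from the ODE marginals, so rewards are measured on the wrong distribution.

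\citet{guo2026} reduce this error with an Euler step followed by a Langevin correction (LC), at the cost of two velocity evaluations. Their main theorem compares the two transitions at the same noise level. Under a regularity assumption, both have one-step Wasserstein error of order $h^2$. If a further inequality involving derivatives of the score holds, LC has the smaller leading constant.

Their expansion is exact, so a better order requires a different transition. Known samplers gain accuracy through further evaluations, either a fixed number for a fixed order \citep{li2024,jainyin2026} or a random number inside a rejection loop \citep{chen2026a}. We ask how accurate a step can be with exactly one evaluation, a prescribed noise level and an explicit likelihood.

Our answer rests on a linearity property. If the transition density is an affine function of the score, then the output law is a linear function of the data law. It is then enough to design the step for a point mass. A Gaussian whose mean is shifted by the score does not have this property. A symmetric noise vector whose \emph{sign} is biased by the score does, except when the bias has to be clipped.

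Our contributions are the following (see Table~\ref{tab}).
\begin{enumerate}[itemsep=1pt,leftmargin=20pt]
\item We give a one-evaluation transition of arbitrary order that uses the Euler--Maruyama noise vector unchanged up to sign (Theorem~\ref{thm:gauss}).
\item We determine the smallest worst-case error of a one-evaluation transition, up to a constant factor in the exponent, and attain it at every noise level (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item We deduce strict improvement over both LC and Euler--Maruyama without the comparison condition (Corollary~\ref{cor:compare}), and a guarantee for whole rollouts with a learned velocity (Corollary~\ref{cor:rollout}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{One-step error at fixed time, dimension and noise level, with $\rate(h)=\log\log(1/h)/(h\log^2(1/h))$.}
\label{tab}
\begin{tabular}{lccl}
\toprule
Transition & Evaluations & $\W$ error & Data\\
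\midrule
Euler--Maruyama \citep{guo2026} & 1 & order $h^2$ & regular\\
Langevin correction \citep{guo2026} & 2 & order $h^2$ & regular\\
Skew step, Gaussian noise (Theorem~\ref{thm:gauss}) & 1 & $O(h^k)$, any $k$ & arbitrary\\
Skew step, radial noise (Theorem~\ref{thm:upper}) & 1 & $\le e^{-c\rate(h)}$ & arbitrary\\
Any step evaluating at $(x,t)$ (Theorem~\ref{thm:lower}) & 1 & $\ge e^{-C\rate(h)}$ & worst case\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Rollout Samplers for Flow-Based GRPO.}
The closest work is \citet{guo2026}, whose one-step criterion we adopt. Other proposals use a DDIM-type transition \citep{wang2025}, redesign the noise schedule and transition rule \citep{zou2026}, or adapt the stochastic sampler of \citet{karras2022} to post-training \citep{mcallister2026}.

\paragraph{High-Order and High-Accuracy Sampling.}
An ODE step followed by re-noising gives first-order \citep{jainzhang2025} and second-order \citep{li2024,jainyin2026} samplers under minimal assumptions. The last of these uses three evaluations per step. Superpolynomial accuracy is known through collocation \citep{gatmiry2026} and rejection sampling \citep{chen2026a}. The rejection sampler uses a random number of evaluations per step, bounded in expectation, and does not supply a closed-form likelihood. \citet{chen2026b} and \citet{wangzhang2026} reach $\widetilde O(\sqrt d)$ total evaluations, matching the lower bound of \citet{xun2026}. We do not improve this dependence on the dimension. Our bounds concern the accuracy obtainable from one evaluation.

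\paragraph{Skew-Symmetric Transitions and Deconvolution.}
Biasing the sign of a symmetric variable goes back at least to \citet{azzalini1985}. Letting a gradient set the bias is the idea of the Barker proposal \citep{livingstone2022}, which \citet{iguchi2024} turned into an SDE scheme of weak order one. A clipped weight in $[1/2,3/2]$ also appears in the corrector of \citet{wangzhang2026}. \citet{liang2025} builds deterministic denoisers of high distributional order from higher-order scores. Our Fourier construction is a variant of the deconvolution kernels of \citet{stefanski1990}. To our knowledge, the weights that make a one-evaluation sign step accurate to all orders, the resulting rate, and the matching lower bound are new.

\section{Preliminaries}

\paragraph{Flow Matching.}
Let $x_0$ have an arbitrary law on $\R^d$ and let $x_1\sim\mathcal N(0,I_d)$ be independent of it. Write $p_t$ for the law of $x_t=(1-t)x_0+tx_1$ and $s_t=\nabla\log p_t$ for its score. For $0<t<1$, the velocity is $v_t(x)=-(x+ts_t(x))/(1-t)$.

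\paragraph{Rollout Transitions.}
A step starts from $x\sim p_t$ and targets $p_r$, where $r=t-h>0$. At noise level $\sigma>0$, with $\xi\sim\mathcal N(0,I_d)$ and $x_{\rm ode}=x-hv_t(x)$, the transitions compared by \citet{guo2026} are
\[
x_{\rm sde}=x_{\rm ode}+\tfrac{\sigma^2h}{2}s_t(x)+\sigma\sqrt h\,\xi,
\qquad
x_{\rm lc}=x_{\rm ode}+\tfrac{\sigma^2h}{2}s_r(x_{\rm ode})+\sigma\sqrt h\,\xi .
\]
A \emph{one-evaluation transition} draws its output from a Markov kernel applied to the pair $(x,v_t(x))$. The kernel may depend on $t,h,\sigma,d$, but not on the data law. It is otherwise arbitrary.

\paragraph{Normalized Coordinates.}
Let $\gamma_u$ denote $\mathcal N(0,uI_d)$ or its density, written $g_u$ in dimension one. Set
\begin{equation}\label{eq:param}
\alpha=\frac{t(1-r)}{1-t},\qquad \delta=1-\frac{r^2}{\alpha^2},\qquad \nu=\frac{\sigma^2h}{\alpha^2},\qquad \mu=\law\Big(\frac{1-t}{t}\,x_0\Big).
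\end{equation}
Then $y=x/t$ has law $\mu*\gamma_1$, and $x_r/\alpha$ has law $\mu*\gamma_{1-\delta}$. By Tweedie's formula, the score of $\mu*\gamma_1$ is
\begin{equation}\label{eq:tweedie}
S(y)=-\E[x_1\mid x_t=x]=-\big(x+(1-t)v_t(x)\big).
\end{equation}
So a step must remove variance $\delta$ while injecting noise of variance $\nu$. As $h\to0$, we have $\delta\sim 2h/(t(1-t))$ and $\nu/\delta\to\sigma^2(1-t)/(2t)$. For the Flow-GRPO schedule $\sigma=\eta\sqrt{t/(1-t)}$, the latter limit is $\eta^2/2$.

\section{Method}

\paragraph{Skew Step.}
A \emph{design} consists of an even probability density $\phi$ on $\R^d$ with covariance $\nu I_d$ and an odd, $\phi$-integrable map $w:\R^d\to\R^d$. Neither depends on the data. Let $\clip$ denote projection onto $[-\frac12,\frac12]$. The transition is given in Alg.~\ref{alg}.

\begin{algorithm}[h]
\caption{Skew Sampling, One Step}\label{alg}
\begin{algorithmic}[1]
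\REQUIRE state $x$, times $t>r$, velocity $v$, design $(\phi,w)$
\STATE $S\leftarrow-\big(x+(1-t)v_t(x)\big)$ \hfill $\triangleright$ \textit{The only evaluation}
\STATE Draw $\zeta\sim\phi$
\STATE Draw $\varsigma\in\{-1,1\}$ with $\Pr(\varsigma=1)=\frac12\big(1+\clip\langle w(\zeta),S\rangle\big)$
\RETURN $\xsk=\alpha\,(x/t+\varsigma\zeta)$
\end{algorithmic}
\end{algorithm}

\paragraph{Likelihood and Noise Level.}
Because $\phi$ is even and $w$ is odd, the increment $\varsigma\zeta$ has conditional density
\begin{equation}\label{eq:density}
z\mapsto\phi(z)\big(1+\clip\langle w(z),S\rangle\big).
\end{equation}
The likelihood ratio used by GRPO is therefore
\[
\frac{1+\clip\langle w(z),S_\theta\rangle}{1+\clip\langle w(z),S_{\theta_{\rm old}}\rangle}\in[1/3,\,3].
\]
Given $x$, the injected vector $\alpha\varsigma\zeta$ has second-moment matrix exactly $\sigma^2hI_d$, as in the two transitions above. This is the sense in which the noise is matched. If $\phi=\gamma_\nu$, the injected vector is $\pm\sigma\sqrt h\,\xi$.

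\paragraph{Accuracy.}
Gaussian noise already permits every polynomial order. Formal statements and all proofs are in Appx.~\ref{appx}.

\begin{theorem}[Informal]
Fix $t,\sigma,d$ and $k\ge1$. For $\phi=\gamma_\nu$ and an explicit polynomial $w$,
\[
\W\big(\law(\xsk),p_r\big)=O(h^k),
\]
uniformly over all data distributions.
\end{theorem}

The error has two sources: the bias of the unclipped step, and clipping. Cancelling the bias more accurately makes $w$ larger, which makes clipping more frequent. Changing the law of $\|\zeta\|$ lets us keep $w$ uniformly small and balance the two. Our main result is that the resulting rate is optimal.

\begin{theorem}[Informal]
Fix $t,\sigma,d$. As $h\to0$,
\[
\inf_{\substack{\text{one-evaluation}\\ \text{transitions }x\mapsto x'}}\ \sup_{\text{data laws}}\ \W\big(\law(x'),p_r\big)
=\exp\Big(-\Theta\Big(\frac{\log\log(1/h)}{h\,\log^2(1/h)}\Big)\Big).
\]
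The same holds in total variation. A skew step at noise level $\sigma$ attains this rate. The lower bound holds whatever noise the transition uses.
\end{theorem}

In the setting of \citet{guo2026}, the errors of $x_{\rm lc}$ and $x_{\rm sde}$ are at least a positive multiple of $h^2$, unless $p_t$ is an isotropic Gaussian with one of two specific variances. Outside these cases the skew step is strictly more accurate than both for small $h$, and it uses half the evaluations of LC.

\section{Conclusion}

Using the velocity to choose the sign of the exploration noise reduces the one-step error from order $h^2$ to the best rate that one evaluation at the current state allows. The transition is no longer Gaussian, but its likelihood ratio stays explicit.

Our results are theoretical, and we report no experiments. The constants are not optimized, and Theorem~\ref{thm:upper} needs $\delta\lesssim1/d$, far below the step sizes used for image models. We leave open whether this factor $d$ is necessary, and what can be gained from several evaluations or from evaluating away from the current state.

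\appendix

\section{Theoretical Analysis}\label{appx}

Throughout, $0<r<t<1$, the step starts from $x\sim p_t$, and $\alpha,\delta,\nu$ are as in Eq.~\ref{eq:param}. For the upper bounds, $\Lambda\ge1$ is any number with
\[
\Lambda^{-1}\le\nu/\delta\le\Lambda .
\]
For fixed $t$ and $\sigma$, one $\Lambda$ serves all small $h$. The letter $C$ denotes absolute constants that may change from line to line, and subscripts indicate any further dependence. For small $u>0$, put
\[
\rate(u)=\frac{\log\log(1/u)}{u\,\log^2(1/u)}.
\]

\begin{theorem}[Every Order with Gaussian Noise]\label{thm:gauss}
Let $k\ge1$ be an integer and $\delta\le1/2$. Take $\phi=\gamma_\nu$ and
\[
w(z)=\frac1{2\gamma_\nu(z)}\sum_{j=1}^{4k}\frac{(-\delta-\nu)^j}{j!}\,\partial_u^{j-1}\nabla\gamma_u(z)\Big|_{u=\nu}.
\]
Then, for every data law,
\[
\TV\big(\law(\xsk),p_r\big)\le C_{k,d,\Lambda}\,\delta^{4k+1},\qquad
\W\big(\law(\xsk),p_r\big)\le C_{k,d,\Lambda}\,\alpha\,\delta^{k}.
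\]
\end{theorem}

\begin{theorem}[Exponential Accuracy]\label{thm:upper}
There is $c_0>0$, depending only on $\Lambda$, with the following property. Let $L\ge10$ and suppose that
\[
\text{\rm(a)}\quad d\delta\le c_0\,\frac{\log\log L}{L\log^2L}
\qquad\text{or}\qquad
\text{\rm(b)}\quad d\delta\le \frac{c_0}{L\log^2L}.
\]
Then the design in Eq.~\ref{eq:design} has covariance $\nu I_d$ and satisfies, for every data law,
\[
\TV\big(\law(\xsk),p_r\big)\le Ce^{-L},\qquad
\W\big(\law(\xsk),p_r\big)\le C\alpha\sqrt d\,e^{-L/4}.
\]
The design for case {\rm(b)} also satisfies $\E[w(\zeta)w(\zeta)^\top]\preceq C_\Lambda\,\delta I_d$.
\end{theorem}

Once $d\delta$ is below a constant depending on $\Lambda$, condition (a) holds with $L=\frac{c_0}2\rate(d\delta)$. The next theorem matches this dependence on $\delta$.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute $\delta_0>0$ such that, for every $\delta\le\delta_0$, every $d$ and every one-evaluation transition $x\mapsto x'$, some sub-Gaussian data law satisfies
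\[
\min\Big\{2\,\TV\big(\law(x'),p_r\big),\ \alpha^{-1}\W\big(\law(x'),p_r\big)\Big\}\ \ge\ \exp\big(-10^6\,\rate(\delta)\big).
\]
\end{theorem}

For the comparison we use Assumption~2 of \citet{guo2026}: $v$ and $\log p$ are $C^{2,4}$ with derivatives of polynomial growth, and $p_t$ has all moments. It is needed only to expand $x_{\rm lc}$ and $x_{\rm sde}$.

\begin{corollary}[Comparison with the LC and SDE Steps]\label{cor:compare}
Let that assumption hold, fix $t$ and $\sigma$, and set
\[
\kappa=\sigma^2(1-t)/2,\qquad V_{\rm lc}=t^2+\kappa^2,\qquad V_{\rm sde}=(t+\kappa)^2/(1+2\kappa).
\]
Let $\bullet\in\{\mathrm{lc},\mathrm{sde}\}$, and suppose $p_t$ is not a Gaussian with covariance $V_\bullet I_d$. Then, as $h\to0$,
\[
\frac{\W(\law(\xsk),p_r)}{\W(\law(x_\bullet),p_r)}
\]
is $O(h^{k-2})$ for the design of Theorem~\ref{thm:gauss}. For the design of Theorem~\ref{thm:upper}{\rm(a)} with $L=\frac{c_0}2\rate(d\delta)$, it is $O(e^{-c\rate(h)})$ for some $c>0$.
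\end{corollary}

\begin{corollary}[Rollouts with a Learned Velocity]\label{cor:rollout}
Let $1>t_0>\dots>t_N>0$ be a grid whose steps share the same $\delta$ and $\Lambda$ and satisfy condition {\rm(b)}. Run Alg.~\ref{alg} with the designs of case {\rm(b)} and a measurable velocity estimate $\hat v$, and let $\hat p_i$ be the law after $i$ steps. Then
\[
\TV(\hat p_N,p_{t_N})\le\TV(\hat p_0,p_{t_0})+C_\Lambda\,\mathcal E+CNe^{-L/2},
\qquad
\mathcal E^2:=\delta\sum_{i<N}(1-t_i)^2\,\E_{p_{t_i}}\|\hat v_{t_i}-v_{t_i}\|^2 .
\]
\end{corollary}

Both upper bounds go through two quantities that do not involve the data. Let $Z\sim\gamma_1$ and $\zeta\sim\phi$ be independent, and define
\begin{equation}\label{eq:BC}
\begin{gathered}
T=-\langle w(\zeta),Z\rangle,\qquad
\mathcal C=\E\big(|T|-\tfrac12\big)_+,\\
\mathcal B=\sup_{|f|\le1}\Big|\E\big[f(Z+\zeta)(1+T)\big]-\int f\,\mathrm d\gamma_{1-\delta}\Big| .
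\end{gathered}
\end{equation}
Lemma~\ref{lem:reduction} bounds the error for any data law in terms of the bias $\mathcal B$ and the clipping loss $\mathcal C$.

\subsection{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
Put $n=4k$. Since $-z\gamma_1(z)=\nabla\gamma_1(z)$, the signed measure $f\mapsto\E[f(Z+\zeta)(1+T)]$ has density
\[
\big(\gamma_\nu+\nabla\!\cdot(w\gamma_\nu)\big)*\gamma_1
=\sum_{j=0}^n\frac{(-\delta-\nu)^j}{j!}\,\partial_u^j\gamma_u\Big|_{u=1+\nu},
\]
where we used $\partial_u\gamma_u=\frac12\Delta\gamma_u$. This is the Taylor polynomial of $u\mapsto\gamma_u$ at $1+\nu$, evaluated at $1-\delta$. By scaling, $\|\partial_u^{n+1}\gamma_u\|_{L^1}=C_{n,d}\,u^{-n-1}$. As $1-\delta\ge1/2$, Taylor's theorem gives $\mathcal B\le C_{k,d,\Lambda}\delta^{n+1}$.

Scaling also shows that $\nu^j\,\partial_\nu^{j-1}\nabla\gamma_\nu(z)/\gamma_\nu(z)$ equals $z$ times a polynomial in $\|z\|^2/\nu$ that depends only on $j$ and $d$. Writing $\zeta=\sqrt\nu\,\xi$, we get $T=\sqrt\nu\,P(\|\xi\|^2)\langle\xi,Z\rangle$, where $P$ has degree less than $n$ and coefficients bounded by $C_{k,d,\Lambda}$. Hence
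\[
\mathcal C\le\E|2T|^{2n+2}\le C_{k,d,\Lambda}\,\delta^{n+1}.
\]
Lemma~\ref{lem:reduction} gives both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $B=\log(2L)$. Take $q=1+\frac1{25}\log B$ in case (a) and $q=1$ in case (b), and set
\begin{equation}\label{eq:scales}
\ell=\sqrt{d\delta},\qquad \Omega=\sqrt q/\ell,\qquad b=B/\Omega .
\end{equation}
Since $L\ge10$, we have $B^2\ge8q$, and so $\Omega^{-1}\le\ell\le b$. Also $B\le2\log L$, and in case (a) $\log\log L\le25q$. In both cases, therefore,
\begin{equation}\label{eq:bsmall}
b^2L\le100\,c_0 .
\end{equation}
Assume $c_0\le1/400$, and let $\psi$ be the even function given by Lemma~\ref{lem:kernel}.

\emph{The design.} On $(0,\infty)$, consider the probability densities
\[
\varphi_1(\rho)=A_1\Omega\,(1+\Omega\rho)^{-4}e^{-\rho/b},\qquad
\varphi_0(\rho)=b_0^{-1}e^{-\rho/b_0},\qquad
\varphi=\tfrac1{2\Lambda}\varphi_1+\big(1-\tfrac1{2\Lambda}\big)\varphi_0 .
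\]
The density $3\Omega(1+\Omega\rho)^{-4}$ has second moment $\Omega^{-2}$, and $\varphi_1$ reweights it by a decreasing function bounded by one. So $A_1\ge3$, and $\varphi_1$ has second moment at most $\ell^2$. Because $\ell^2/\Lambda\le d\nu\le\Lambda\ell^2$, there is a unique $b_0\in(0,\sqrt\Lambda\,\ell]$ for which $\varphi$ has second moment $d\nu$. We use this $b_0$.

Let $R\sim\varphi$, and let $\theta$ be independent of $R$ and uniform on the unit sphere. With the tail integrals $\bar\varphi(\rho)=\int_\rho^\infty\varphi$ and $\bar\psi(\rho)=2\int_\rho^\infty\psi$, define
\begin{equation}\label{eq:design}
\zeta=R\theta,\qquad w(\rho\theta)=a(\rho)\,\theta,\qquad a=\frac{\bar\varphi-\bar\psi}{\varphi}.
\end{equation}
Then $\zeta$ is symmetric with covariance $\nu I_d$, and $w$ is odd.

\emph{Clipping loss.} Bounding either decreasing factor of $\varphi_1$ by its value at $\rho$ gives
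\[
\int_\rho^\infty\varphi_1\le\min\{b,\rho+\Omega^{-1}\}\,\varphi_1(\rho).
\]
Moreover $\int_\rho^\infty\varphi_0=b_0\varphi_0(\rho)$, and Lemma~\ref{lem:kernel}(i) gives $|\bar\psi|\le Ce^{25q}\varphi_1/\Omega$. Therefore
\begin{equation}\label{eq:abound}
|a(\rho)|\le b_0+\min\{b,\rho+\Omega^{-1}\}+C\Lambda e^{25q}/\Omega .
\end{equation}
Our choice of $q$ ensures $e^{25q}\le e^{25}B$, so $M:=\sup|a|\le C_\Lambda b$. By Eq.~\ref{eq:bsmall}, we can fix $c_0$, depending only on $\Lambda$, so that $8M^2L\le1$ and $\max\{b,b_0\}\le1$. Given $\zeta$, the variable $T$ is a centered Gaussian with standard deviation at most $M$. Hence
\[
\mathcal C\le Me^{-1/(8M^2)}\le e^{-L}.
\]
In case (b), Eq.~\ref{eq:abound} also gives $|a(\rho)|\le\rho+C_\Lambda\ell$. Thus $\E[ww^\top]=d^{-1}\E[a(R)^2]\,I_d\preceq C_\Lambda\delta I_d$.

\emph{Bias.} Fix $f$ with $|f|\le1$, and let $F(\rho)=\E f(Z+\rho\theta)$. This function is even and bounded by one. Differentiating the Gaussian density gives $F'(\rho)=\E[f(Z+\rho\theta)\langle\theta,Z\rangle]$. Integrating by parts twice,
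\begin{align*}
\E\big[f(Z+\zeta)(1+T)\big]
&=\E\big[F(R)-a(R)F'(R)\big]
=F(0)+\int_0^\infty(\bar\varphi-a\varphi)F'\\
&=F(0)+\int_0^\infty\bar\psi F'
=\Big(1-\int_\R\psi\Big)F(0)+\int_\R\psi F .
\end{align*}
Let $Z^\perp=Z-\langle\theta,Z\rangle\theta$ and $f_1(\rho)=\E f(Z^\perp+\rho\theta)$. The variable $\langle\theta,Z\rangle$ is standard normal and independent of $(\theta,Z^\perp)$. So $F=f_1*g_1$ and $\int\psi F=\int f_1\,(\psi*g_1)$.

With $m$ and $J$ as in Lemma~\ref{lem:kernel}, we claim that $\int f_1J=\int f\,\mathrm d\gamma_{1-\delta}$. Both sides are integrals of $f$ against finite signed measures, so it suffices to take $f=e^{i\langle u,\cdot\rangle}$. Since $\|\xi\|\theta$ has the law of $\xi$, the left side then equals
\[
\E\Big[e^{-(\|u\|^2-\langle u,\theta\rangle^2)/2}\,\widehat J(\langle u,\theta\rangle)\Big]
=e^{-\|u\|^2/2}\,\E\,m(\langle u,\theta\rangle)
=e^{-\|u\|^2/2}\,\E\cosh\big(\sqrt\delta\langle u,\xi\rangle\big).
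\]
This is $e^{-(1-\delta)\|u\|^2/2}$, which proves the claim. As $|f_1|\le1$, Lemma~\ref{lem:kernel}(ii) yields
\[
\mathcal B\le\Big|1-\int\psi\Big|+\|\psi*g_1-J\|_{L^1}\le Ce^{-L}.
\]

Finally, $\bar\varphi\le\max\{b,b_0\}\varphi\le\varphi$, so $\bar\varphi(\rho)\le e^{-\rho}$ and $\|\zeta\|_{L^4}\le C$. Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We show that a very accurate kernel must, after averaging, behave as if it were affine in the score. We then exhibit a test function for which this contradicts positivity of the kernel.

\begin{proof}
It suffices to treat $d=1$. Indeed, for data supported on the first coordinate axis, the remaining coordinates of $y$ and $S(y)$ are independent of the first and have a fixed law. They can be absorbed into the kernel's randomness. Projecting the output on the first coordinate does not increase either distance.

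We work in normalized coordinates, where the transition is a kernel $K(y,s,\mathrm dy')$ run with $s=S(y)$. Put $L=10^6\rate(\delta)$, let $\delta$ be small, and suppose the conclusion fails. Then, for every sub-Gaussian $\mu$, the characteristic functions of the output and of $\mu*g_{1-\delta}$ differ by at most $e^{-L}$ on $[-1,1]$. Fix $\omega\in[-1,1]$. All constants below are uniform in $\omega$ and $K$.

\emph{Step 1: averaging over translations.}
Let $\bar K(s,\cdot)$ be the law of $y'-y$ when $y$ is uniform on $[-e^L,e^L]$ and $y'\sim K(y,s,\cdot)$. Define
\[
U(s)=\int e^{i\omega z}\,\bar K(s,\mathrm dz)-e^{\delta\omega^2/2},\qquad\text{so that } |U|\le3 .
\]
Let $p=\mu*g_1\le2g_2$, where $\mu$ is a positive multiple of a sub-Gaussian law, and let $S=p'/p$. We claim that
\begin{equation}\label{eq:avg}
\Big|\int U(S(y))\,e^{i\omega y}p(y)\,\mathrm dy\Big|\le Ce^{-L}.
\end{equation}
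Write $F(y,s)=\int e^{i\omega(y'-y)}K(y,s,\mathrm dy')$. Our hypothesis, applied to the translate of $\mu$ by $a$, gives
\[
\Big|\int\big(F(y+a,S(y))-e^{\delta\omega^2/2}\big)e^{i\omega y}p(y)\,\mathrm dy\Big|\le2e^{-L}.
\]
Average over $a\in[-e^L,e^L]$. The averages of $F(y+a,s)$ and $F(a,s)$ differ by at most $|y|e^{-L}$, and Eq.~\ref{eq:avg} follows.

\emph{Step 2: perturbing a Gaussian.}
Let $\lambda^2\le L/2$, $\bar\lambda=1+|\lambda|$ and $\epsilon=e^{-L/2}$. Let $u(y)$ be $\cos\lambda y$ or $\sin\lambda y$. The function $g_1(z)\big(1+\epsilon e^{\lambda^2}u(2z)\big)$ is nonnegative, and its convolution with $g_1$ is $p=g_2\,(1+\epsilon u)$. So Eq.~\ref{eq:avg} applies both to this $p$ and to $g_2$.

For this $p$, substitute
\[
z=-2S(y)=y-\frac{2\epsilon u'(y)}{1+\epsilon u(y)} .
\]
Since $\epsilon\bar\lambda^2$ is small, this is a diffeomorphism of $\R$. Uniformly in $z$, its inverse satisfies
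\[
y(z)=z+2\epsilon u'(z)+O(\epsilon^2\bar\lambda^3),\qquad
\frac{\mathrm dy}{\mathrm dz}=1+2\epsilon u''(z)+O(\epsilon^2\bar\lambda^4).
\]
Let $\Gamma(y)=e^{i\omega y}g_2(y)$. The function $z\mapsto\sup_{|y-z|\le1}(|\Gamma|+|\Gamma'|+|\Gamma''|)(y)$ has integral at most $C$. By Taylor's theorem, the integral in Eq.~\ref{eq:avg} therefore equals
\[
\int U(-z/2)\Big[\Gamma+\epsilon\big(u\Gamma+2(u'\Gamma)'\big)\Big](z)\,\mathrm dz+O(\epsilon^2\bar\lambda^4).
\]
No derivative of $U$ is used here. Subtracting Eq.~\ref{eq:avg} for $g_2$ and dividing by $\epsilon$,
\begin{equation}\label{eq:firstvar}
\Big|\int U(-z/2)\,\big(u\Gamma+2(u'\Gamma)'\big)(z)\,\mathrm dz\Big|\le C\bar\lambda^4e^{-L/2}.
\end{equation}
By linearity, Eq.~\ref{eq:firstvar} also holds for $u(z)=e^{i\lambda z}$.

\emph{Step 3: analytic continuation.}
Define the entire functions
\[
\widetilde U(s)=(U*g_{1/2})(s)=e^{-s^2}\!\int U(-z/2)e^{-sz}g_2(z)\,\mathrm dz,
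\qquad
D(s)=\widetilde U(s)-(s+i\omega)\widetilde U'(s).
\]
Differentiating under the integral sign,
\begin{equation}\label{eq:D}
e^{s^2}D(s)=\int U(-z/2)\big[1+(s+i\omega)(2s+z)\big]e^{-sz}g_2(z)\,\mathrm dz .
\end{equation}
The right side is at most $C(1+|s|)^2e^{(\operatorname{Re}s)^2}$ in modulus. Hence $\Psi(s)=e^{3s^2}D(s)$ satisfies
\begin{equation}\label{eq:growth}
|\Psi(s)|\le C\exp\big(4(\operatorname{Re}s)^2-\tfrac32(\operatorname{Im}s)^2\big).
\end{equation}
At $s=-i(\lambda+\omega)$, the integral in Eq.~\ref{eq:D} is the one in Eq.~\ref{eq:firstvar} with $u=e^{i\lambda z}$. It follows that $|\Psi|\le Ce^{-L/2}$ on the whole imaginary axis. For $\lambda^2\le L/2$, this is because $\bar\lambda^4e^{-2(\lambda+\omega)^2}$ is bounded. For $\lambda^2>L/2$, it follows from Eq.~\ref{eq:growth} and $\frac32(\lambda+\omega)^2\ge\lambda^2-3$.

Let $s_0=\sqrt L/8$. By Eq.~\ref{eq:growth}, $|\Psi|\le Ce^{L/4}$ on the strip $|\operatorname{Re}s|\le2s_0$. Hadamard's three-lines theorem, applied on each half of this strip, gives $|\Psi|\le Ce^{-L/8}$ for $|\operatorname{Re}s|\le s_0$. Thus $|D|\le Ce^{-L/8}$ if, in addition, $|\operatorname{Im}s|\le2$.

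Now integrate the identity
\[
\frac{\mathrm d}{\mathrm ds}\,\frac{\widetilde U(s)}{s+i\omega}=-\frac{D(s)}{(s+i\omega)^2}
\]
along the polygonal path through $-s_0$, $-s_0+2i$, $s_0+2i$, $s_0$. On this path, $\int|s+i\omega|^{-2}|\mathrm ds|\le C$. Multiplying the result by $(s_0^2+\omega^2)/(2s_0)$ gives
\begin{equation}\label{eq:affine}
\Big|\tfrac12\Big(1-\frac{i\omega}{s_0}\Big)\widetilde U(s_0)+\tfrac12\Big(1+\frac{i\omega}{s_0}\Big)\widetilde U(-s_0)\Big|\le Ce^{-L/9}.
\end{equation}

The probability measures $K_\pm=\int\bar K(s,\cdot)\,g_{1/2}(s\mp s_0)\,\mathrm ds$ do not depend on $\omega$, and
\[
\widetilde U(\pm s_0)=\int e^{i\omega z}K_\pm(\mathrm dz)-e^{\delta\omega^2/2}.
\]
Let $f(z)=\sum_jc_je^{i\omega_jz}$ be a finite sum with $|\omega_j|\le1$ that is real on $\R$. For $\xi\sim g_1$, we have $\E f(i\sqrt\delta\,\xi)=\sum_jc_je^{\delta\omega_j^2/2}$. Summing Eq.~\ref{eq:affine} over $j$ therefore gives
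\begin{equation}\label{eq:dual}
\Big|\E f(i\sqrt\delta\,\xi)-\tfrac12\int\Big(f-\frac{f'}{s_0}\Big)\mathrm dK_+-\tfrac12\int\Big(f+\frac{f'}{s_0}\Big)\mathrm dK_-\Big|\le Ce^{-L/9}\sum_j|c_j| .
\end{equation}
If $|f'|\le s_0f$ on $\R$, both integrals are nonnegative.

\emph{Step 4: a test function.}
Let $n=\lfloor\sqrt L\rfloor$ and $H_n=\sum_{j\le n}1/j\ge2$. Define
\[
Q(z)=\prod_{j=1}^n\Big(1+\frac{iz}j\Big),\quad
P_0(z)=Q(z)Q(-z),\quad
P_1(z)=\frac{Q(z)+Q(-z)}2,\quad
\Pi=P_0-\frac{P_1}{H_n}.
\]
For real $z$, we have $|P_1|\le|Q|\le|Q|^2=P_0$ and $|P_1'|\le|Q'|\le H_n|Q|$. Also
\[
\frac{|P_0'(z)|}{P_0(z)}=\sum_{j\le n}\frac{2|z|}{j^2+z^2}\le\pi .
\]
So $\Pi\ge P_0/2$ and $|\Pi'|\le(\pi+1)P_0\le9\Pi$ on $\R$. Take
\[
f(z)=\Pi\Big(A\sin\frac z{2n}\Big),\qquad A=\frac{2ns_0}9\le L .
\]
Then $|f'|\le s_0f$ on $\R$. Since $\Pi$ has degree $2n$, the frequencies of $f$ lie in $[-1,1]$, and $\sum_j|c_j|\le2(1+A)^{2n}=e^{o(L)}$. By Eq.~\ref{eq:dual}, as $\delta\to0$,
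\begin{equation}\label{eq:nonneg}
\E\,\Pi(iY)\ge-o(1),\qquad\text{where } Y=A\sinh\frac{\sqrt\delta\,\xi}{2n}.
\end{equation}

We now show that this expectation tends to $-\infty$. Set
\[
\beta=\frac{A\sqrt\delta}{2n}=\frac{\sqrt{\delta L}}{72},\qquad \tau=\frac{\beta H_n}2 .
\]
Since $H_n\sim\frac12\log(1/\delta)$,
\[
\tau^2\sim\frac{10^6}{288^2}\log\log(1/\delta),\qquad \frac{10^6}{288^2}>12,\qquad \beta\tau\to0 .
\]
We have $\beta|\xi|\le|Y|\le\beta|\xi|e^{\sqrt\delta|\xi|/(2n)}$. The upper bound, with $P_0(z)\le e^{\pi|z|}$ on $\R$, gives
\[
\E|P_0(iY)|\le\E P_0(Y)\le\E\big[e^{\sqrt\delta|\xi|}P_0(\beta\xi)\big]\le\E e^{(\sqrt\delta+\pi\beta)|\xi|}\le C .
\]
Next, $P_1(iy)=\frac12\prod_j(1+y/j)+\frac12\prod_j(1-y/j)$ is an even polynomial in $y$ with nonnegative coefficients. For $0\le y\le1$ it is at least $\frac12e^{yH_n/2}$, because $\log(1+z)\ge z/2$ on $[0,1]$. As $1\le\tau\le1/\beta$ for small $\delta$,
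\[
\E P_1(iY)\ge\tfrac12\E\big[e^{\tau\xi}\mathbf 1_{\{0\le\xi\le1/\beta\}}\big]
=\tfrac12e^{\tau^2/2}\Pr\big(-\tau\le\xi\le\beta^{-1}-\tau\big)\ge\tfrac16e^{\tau^2/2}.
\]
Hence $\E\,\Pi(iY)\le C-\log^6(1/\delta)/(6H_n)\to-\infty$. This contradicts Eq.~\ref{eq:nonneg} once $\delta$ is below an absolute constant.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:compare} and~\ref{cor:rollout}}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
Write $s=s_t$ and $G=\nabla(\frac12\|s\|^2+\Delta\log p_t)$, and let a dot denote the derivative along the flow. In the proof of their Theorem~4, \citet{guo2026} show that, for $f\in C_c^\infty$,
\begin{equation}\label{eq:weak}
\E f(x_\bullet)-\E_{p_r}f=-\tfrac{h^2}2\,\E_{p_t}\langle A_\bullet,\nabla f\rangle+O(h^3),
\end{equation}
where $A_{\rm lc}=\dot v-\frac{\sigma^4}4G$ and $A_{\rm sde}=A_{\rm lc}-\sigma^2\dot s$.

The continuity equation gives $\dot s=-\nabla(\nabla\!\cdot v)-(\nabla v)^\top s=(s+tG)/(1-t)$. Differentiating $(1-t)v+x+ts=0$ along the flow then gives $\dot v=-(s+t^2G)/(1-t)^2$. Consequently
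\[
A_{\rm lc}=-\frac{s+V_{\rm lc}G}{(1-t)^2},\qquad
A_{\rm sde}=-\frac{(1+2\kappa)(s+V_{\rm sde}G)}{(1-t)^2}.
\]
Let $V=V_\bullet$ and $f_0=\frac12\|x\|^2+V\log p_t$. Since $p_ts=\nabla p_t$ and $p_tG=\nabla\!\cdot(p_t\nabla s)$, integration by parts yields
\[
\E_{p_t}\langle s+VG,\nabla f_0\rangle=-\E_{p_t}\|I_d+V\nabla s\|_F^2 .
\]
This is nonzero unless $p_t$ is Gaussian with covariance $VI_d$. By polynomial growth and dominated convergence, the left side stays nonzero when $f_0$ is replaced by a sufficiently wide smooth cutoff $f\in C_c^\infty$. That $f$ is Lipschitz, so Eq.~\ref{eq:weak} gives $\W(\law(x_\bullet),p_r)\ge c'h^2$ for some $c'>0$ and all small $h$. Dividing the bounds of Theorems~\ref{thm:gauss} and~\ref{thm:upper} by $c'h^2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rollout}]
Markov kernels contract total variation, so we may assume $\hat p_0=p_{t_0}$. Let $\tilde p_i$ be the marginals of the same chain run with the true velocity. Contraction and Theorem~\ref{thm:upper} give $\TV(\tilde p_i,p_{t_i})\le CNe^{-L}$.

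At a common state, we have $S-\hat S=(1-t_i)(\hat v_{t_i}-v_{t_i})$. By Eq.~\ref{eq:density} and $\mathrm{KL}\le\chi^2$, the KL divergence between the two transitions is at most
\[
2\,\E_\zeta\big(\clip\langle w(\zeta),S\rangle-\clip\langle w(\zeta),\hat S\rangle\big)^2
\le2\min\big\{1,\ C_\Lambda\delta\|S-\hat S\|^2\big\}.
\]
The right side is bounded by $2$, so its expectations under $\tilde p_i$ and $p_{t_i}$ differ by at most $CNe^{-L}$. The chain rule gives $\mathrm{KL}(\tilde p_N\,\|\,\hat p_N)\le C_\Lambda\mathcal E^2+CN^2e^{-L}$. Pinsker's inequality and the triangle inequality complete the proof.
\end{proof}

\subsection{Auxiliary Lemmas}

\begin{lemma}[Reduction to a Point Mass]\label{lem:reduction}
For any design and any data law, with $\mathcal B$ and $\mathcal C$ as in Eq.~\ref{eq:BC},
\[
\TV\big(\law(\xsk),p_r\big)\le\mathcal B+2\mathcal C,\qquad
\W\big(\law(\xsk),p_r\big)\le C\alpha\big(\sqrt d+\|\zeta\|_{L^4}\big)(\mathcal B+\mathcal C)^{1/4}.
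\]
\end{lemma}

\begin{proof}
Write $y=X+Z$, with $X\sim\mu$ independent of $(Z,\zeta)$. We must compare $y+\varsigma\zeta$ with $\mu*\gamma_{1-\delta}$. For the analysis, introduce a sign $\varsigma^*$ with $\E[\varsigma^*\mid X,Z,\zeta]=\clip T$. Then $y+\varsigma^*\zeta$ has law $\mu*\pi^*$, where $\pi^*=\law(Z+\varsigma^*\zeta)$.

As in Eq.~\ref{eq:density}, $\int f\,\mathrm d\pi^*=\E[f(Z+\zeta)(1+\clip T)]$. Since $|u-\clip u|=(|u|-\frac12)_+$, we get $\TV(\pi^*,\gamma_{1-\delta})\le\mathcal B+\mathcal C$. A maximal coupling and the Cauchy--Schwarz inequality then give
\[
\W(\pi^*,\gamma_{1-\delta})\le\big(2\|Z\|_{L^4}+\|\zeta\|_{L^4}\big)(\mathcal B+\mathcal C)^{1/4}.
\]
Convolution with $\mu$ increases neither distance.

It remains to compare the two signs. By Eq.~\ref{eq:tweedie}, $\langle w(\zeta),S(y)\rangle=\bar T$, where $\bar T=\E[T\mid y,\zeta]$. Given $(y,\zeta)$, the means of $\varsigma$ and $\varsigma^*$ are therefore $\clip\bar T$ and $\E[\clip T\mid y,\zeta]$. By Jensen's inequality, each is within $\E[(|T|-\frac12)_+\mid y,\zeta]$ of $\bar T$. So the signs can be coupled, given $(y,\zeta)$, to disagree with total probability at most $\mathcal C$. The two outputs are then within $\mathcal C$ in total variation and within $2\|\zeta\|_{L^4}\mathcal C^{1/4}$ in $\W$. Add the bounds, use $\|Z\|_{L^4}\le2\sqrt d$, and rescale by $\alpha$.
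\end{proof}

\begin{lemma}[Deconvolution Kernel]\label{lem:kernel}
Let $L\ge10$, $B=\log(2L)$ and $1\le q\le B^2/8$. Define $\ell,\Omega,b$ by Eq.~\ref{eq:scales}, and assume $b^2L\le1/4$. For $\xi\sim\gamma_1$, put
\[
m(\omega)=\E\cosh\big(\sqrt\delta\,\|\xi\|\,\omega\big).
\]
Then $m(\omega)e^{-\omega^2/2}$ is the Fourier transform $\widehat J$ of a real even $J\in L^1(\R)$, and there is a real even function $\psi$ such that
\begin{enumerate}[label={\rm(\roman*)},itemsep=1pt]
\item $|\psi(\rho)|\le Ce^{25q}\,\Omega\,(1+\Omega\rho)^{-5}e^{-\rho/b}$ for all $\rho\ge0$;
\item $\big|1-\int\psi\big|+\|\psi*g_1-J\|_{L^1}\le Ce^{-L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypotheses imply $\ell\le b\le1/2$ and $\Omega^2\ge4L$. From $\E\|\xi\|^{2j}\le d^j(2j-1)!!$, we see that $m$ is entire and that
\begin{equation}\label{eq:m}
|m(\omega)|\le e^{\ell^2|\omega|^2/2}\qquad(\omega\in\mathbb C).
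\end{equation}
By Cauchy's estimate, $|\widehat J|+|\widehat J\,'|\le Ce^{-\omega^2/4}$ on $\R$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:L1}
\|f\|_{L^1}\le C\big(\|\hat f\|_{L^2}+\|\hat f'\|_{L^2}\big),
\end{equation}
so $J\in L^1$.

Fix a smooth even $\chi_0:\R\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Let $\chi$ be its convolution with the probability density proportional to $B\exp(-\cosh Bu)$. The normalizing constant is absolute, and $\chi$ is entire. Define
\[
\psi(\rho)=\frac{\Omega}{2\pi}\int_\R m(\Omega u)\,\chi(u)\,e^{iu\Omega\rho}\,\mathrm du,
\qquad\text{so that}\qquad
\widehat\psi(\omega)=m(\omega)\chi(\omega/\Omega).
\]

\emph{Proof of {\rm(i)}.} On the strip $|\operatorname{Im}u|\le1/B$,
\[
\operatorname{Re}\cosh(Bu)\ge\cos(1)\cosh(B\operatorname{Re}u)\ge B^2(\operatorname{Re}u)^2/4 .
\]
Put $z=(|\operatorname{Re}u|-3)_+$. Letting derivatives fall on $\chi_0$, we obtain, for $0\le j\le5$,
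\[
|\chi^{(j)}(u)|\le C\int_{|v|\ge z}Be^{-B^2v^2/4}\,\mathrm dv\le Ce^{-B^2z^2/4}.
\]
By Eq.~\ref{eq:m} and Cauchy's estimate on unit discs, the derivatives of $u\mapsto m(\Omega u)$ of order at most five are bounded on the strip by $Ce^{q(z+5)^2/2}\le Ce^{25q+qz^2}$. Since $B^2/4\ge q+1$, the derivatives of $m(\Omega u)\chi(u)$ of order at most five are bounded there by $Ce^{25q}e^{-z^2}$.

Move the contour to $\operatorname{Im}u=1/B$, which produces the factor $e^{-\Omega\rho/B}=e^{-\rho/b}$. Bounding the integral directly when $\Omega\rho\le1$, and after five integrations by parts otherwise, gives (i).

\emph{Proof of {\rm(ii)}.} On $\R$, both $\chi$ and $\chi'$ are bounded by $C$. For real $|u|\le1$,
\[
|1-\chi(u)|+|\chi'(u)|\le C\int_B^\infty e^{-\cosh v}\,\mathrm dv\le Ce^{-\cosh B}\le Ce^{-L}.
\]
In particular, $|1-\int\psi|=|1-\chi(0)|\le Ce^{-L}$. The Fourier transform of $\psi*g_1-J$ is $\widehat J(\omega)\,(\chi(\omega/\Omega)-1)$. This function and its derivative are bounded by $Ce^{-L}e^{-\omega^2/4}$ for $|\omega|\le\Omega$, and by $Ce^{-\omega^2/4}$ elsewhere. By Eq.~\ref{eq:L1},
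\[
\|\psi*g_1-J\|_{L^1}\le C\big(e^{-L}+e^{-\Omega^2/4}\big)\le Ce^{-L}. \qedhere
\]
\end{proof}

\end{document}
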